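# Conversations for Distributed Trust: Achievability Is Decidable Exactly When Every Cycle Has a Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modal logic of Voorneveld and Laud decides what follows from a given set of messages. We study the problem of finding the messages. Agents claim only what they believe, each channel is limited to certain sorts of atomic statements (its vocabulary), and there is no bound on the number, size or nesting of claims.

We show that the existence of a conversation achieving a goal is decidable exactly when every cycle of channels has a *bottleneck*: a channel whose vocabulary is included in all the others on the cycle. In that case every unachievable goal has a finite certificate, and the problem is Tower-complete when the network is part of the input. Otherwise it is undecidable, already for two agents who address each other in incomparable vocabularies.

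For the logic without its optional hierarchy of agents, the same criterion governs the synthesis of conversations that must also leave given secrets underivable. In that setting, synthesis is decidable on every network if the assumptions and the goal do not use the public modality.

## 1 Introduction

Someone who wants to be believed has to decide what to say. A customer may need to obtain a statement from an authority, weaken it to remove personal details, and pass it on to a shop. The authority may first need evidence from the shop. Can the parties reach their goal at all? Can they do so without giving away something else?

Voorneveld and Laud [1] give a constructive modal logic for such situations. It describes what agents believe and what they have claimed to each other, including claims about other claims. Their motivation includes agents who choose what to share, keep some matters confidential, and wish to know whom they can convince. Their decision procedure applies once the messages have been written down, and they leave privacy to future work.

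Here the messages are the unknowns. We determine exactly for which networks their existence can be decided.

### 1.1 Conversations and Vocabularies

Atomic statements are divided into sorts, such as statements about keys, health or payment. A *policy* says which channels are open and which sorts each may mention. In a *conversation*, agents take turns making permitted claims, each believed by its sender when it is made.

The useful claims need not be subformulas of the assumptions. A sender who may not mention a fact can still pass on its consequences in the permitted vocabulary, and there are infinitely many of these. On a cycle, the resulting information returns to the sender and enables further claims. What matters for decidability turns out to be how the vocabularies along a cycle are ordered.

### 1.2 Related Work

The logic of [1] builds on Liau's account of belief, information and trust [3]. Voorneveld [2] develops its proof search and the computation of relevant consequences. Both [1] and [2] reason from given assumptions.

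The closest notion to our conversations is due to Keisler and Keisler [4]. Their agents hold first-order theories and report consequences to neighbours in a common signature. They ask when reporting recovers the consequences of the combined theories. Related completeness questions arise in partition-based reasoning [5] and peer-to-peer inference [6]. In those settings, first-order provability is undecidable from the start, while a finite classical propositional vocabulary allows only finitely many inequivalent messages. Our logic is decidable but has infinitely many messages, so decidability can depend on the network.

Automated trust negotiation [7] searches for an order in which to disclose given credentials. Epistemic planning [8] and quantification over announcements [9] are undecidable in general. They update an epistemic model, whereas our messages add accountable claims to a theory. Mittal and Thakkar [10] solve a complementary problem, finding the trust assumptions that a fixed cryptographic protocol needs.

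### 1.3 Comparison to Distributed Synthesis

Pnueli and Rosner [11] proved that the synthesis of distributed reactive systems is undecidable. Finkbeiner and Schewe [12] identified the decidable architectures as those without an information fork. Our main theorem is a classification of the same kind, with a different boundary. Agents with incomparable information do not cause undecidability in an acyclic network, while two agents suffice on a cycle. To our knowledge, the bottleneck criterion is new.

Several of our techniques have known sources. We build models from collections of bisimilar worlds, as in the mosaics of Jung and Wolter [13]. Lemma 3 resembles the finiteness of cores of bounded tree-depth [14]. The lower bound uses Stockmeyer's nested counters [15]. Lemma 6 is the usual proof of interpolation by amalgamating bisimilar models, and Lemma 8 is related to deciding conservative extensions [16].

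### 1.4 Contributions and Paper Outline

We prove three theorems.

- For any policy and agent hierarchy, achievability is decidable if and only if every cycle has a bottleneck. This is also exactly when all unachievable goals have finite certificates (Theorem 1).
- Over policies with bottlenecks, achievability is Tower-complete. It is elementary for each fixed such policy (Theorem 2).
- Without an agent hierarchy, synthesis under secrecy constraints is decidable under exactly the same condition. It is then also decidable for every policy when the assumptions and the goal avoid the public modality (Theorem 3).

Section 2 recalls the logic and Section 3 defines conversations. Sections 4 and 5 prove the two halves of the classification. Section 6 treats complexity, Section 7 adds secrets, and Section 8 discusses the scope of the results. Three lemmas from Section 7 are proved in the appendix.

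## 2 Modal Reasoning

### 2.1 Logical Foundation

We use the axiom system of [1, Figure 1]. Fix a finite set of agents with a preorder $\sqsubseteq$, where $a\sqsubseteq b$ means that $b$ inherits the knowledge of $a$. This hierarchy is *flat* if $\sqsubseteq$ is equality. A *channel* $e=a{\leftarrow}b$ consists of a recipient $a$ and a sender $\mathrm{snd}(e)=b$. Channels are ordered componentwise.

The modalities are $\mathcal B_a$ for the beliefs of $a$, $\mathcal I_e$ for what is claimed on $e$, and $\Box$ for public facts. Formulas are given by
$$A,B ::= \top\mid\bot\mid p\mid \mathcal MA\mid A\Rightarrow B\mid A\wedge B\mid A\vee B,$$
and $\neg A$ abbreviates $A\Rightarrow\bot$. The tokens $p$ are divided into finitely many *sorts*, with infinitely many tokens of each sort. For a set $\sigma$ of sorts, $\mathbb F_\sigma$ is the set of formulas whose tokens have sorts in $\sigma$. These formulas may use all modalities.

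The logic is intuitionistic, with axiom K and necessitation for every modality. It has the following further axioms, where $\mathcal M\Rrightarrow l$ denotes the scheme $\mathcal MA\Rightarrow lA$ for a list $l$ of modalities.

| Axiom | Name |
|---|---|
| $\mathcal B_a\Rrightarrow\mathcal B_a\mathcal B_a$ | Self awareness |
| $\mathcal I_{a\leftarrow b}\Rrightarrow\mathcal B_a\mathcal I_{a\leftarrow b}$ | Recipient awareness |
| $\mathcal I_{a\leftarrow b}\Rrightarrow\mathcal I_{a\leftarrow b}\mathcal B_b$ | Intent of claim |
| $\mathcal B_a\Rrightarrow\mathcal B_b$ for $a\sqsubseteq b$, and $\mathcal I_e\Rrightarrow\mathcal I_f$ for $e\sqsubseteq f$ | Inheritance |
| $\Box\Rrightarrow\mathcal M\Box$ and $\Box\Rrightarrow\varepsilon$ | Public facts |

We write $\Gamma\vdash A$ if some finite conjunction from $\Gamma$ provably implies $A$.

The *unfoldings* of a modality are the lists obtained from it by rewriting with the axioms. They form regular languages:

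- Every list is an unfolding of $\Box$.
- The unfoldings of $\mathcal B_a$ are the nonempty lists of modalities $\mathcal B_c$ with $a\sqsubseteq c$.
- The unfoldings of $\mathcal I_{a\leftarrow b}$ are the lists $l\,\mathcal I_f\,l'$ with $(a{\leftarrow}b)\sqsubseteq f$, where $l$ is empty or unfolds $\mathcal B_a$, and $l'$ is empty or unfolds $\mathcal B_b$.

### 2.2 Kripke Models

A *model* has a preorder $\le$, an upward closed valuation, and relations $R_{\mathcal M}$ such that ${\le};R_{\mathcal M};{\le}\subseteq R_{\mathcal M}$ and $R_l\subseteq R_{\mathcal M}$ for each axiom $\mathcal M\Rrightarrow l$. Here $R_l$ is the composite along $l$, and $R_\varepsilon$ is the identity. Implication quantifies over $\le$, and $\mathcal M$ over $R_{\mathcal M}$. The logic is sound for these models.

A *step* is a modality or the symbol $\le$, with $R_\le={\le}$. A graph with edges labelled by steps *generates* relations satisfying the above conditions. Its preorder is reachability along $\le$-edges. Its relation $R_{\mathcal M}$ follows the paths whose label, after erasing $\le$, unfolds $\mathcal M$.

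A *$\sigma$-bisimulation* is a relation that has the back and forth properties for every step, and relates only worlds agreeing on the tokens in $\mathbb F_\sigma$. Related worlds then agree on all of $\mathbb F_\sigma$.

We use the standard canonical model [17]. Its worlds are the consistent prime theories, ordered by inclusion, and $xR_{\mathcal M}y$ means $\{A\mid\mathcal MA\in x\}\subseteq y$. This is a model in our sense, and $x\models A$ if and only if $A\in x$. We also use prime extension: if no finite disjunction from $\Xi$ follows from $\Theta$, then some prime theory contains $\Theta$ and avoids $\Xi$.

Write $x\equiv_\sigma y$ if $x\cap\mathbb F_\sigma=y\cap\mathbb F_\sigma$.

**Lemma 1.** *The following hold in the canonical model.*

1. *If $T$ is deductively closed and $T\cap\mathbb F_\sigma\subseteq y$, there is $y'\supseteq T$ with $y'\equiv_\sigma y$.*
2. *The relation $\equiv_\sigma$ is a $\sigma$-bisimulation.*
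3. *If $y$ contains every $A$ with $\Theta\vdash\mathcal MA$, there is $z\supseteq\Theta$ with $zR_{\mathcal M}y$.*

*Proof.* For (1), extend $T\cup(y\cap\mathbb F_\sigma)$ while avoiding $\mathbb F_\sigma\setminus y$. If this were impossible, then $T,A\vdash B$ for some $A\in y\cap\mathbb F_\sigma$ and $B\in\mathbb F_\sigma\setminus y$. But then $A\Rightarrow B$ lies in $T\cap\mathbb F_\sigma\subseteq y$, a contradiction.

For (2), let $x\equiv_\sigma x'$ and $xR_{\mathcal M}y$. Apply (1) to $T=\{A\mid\mathcal MA\in x'\}$, or to $T=x'$ if the step is $\le$.

For (3), extend $\Theta$ while avoiding $\{\mathcal MA\mid A\notin y\}$. This is possible because $\Theta\vdash\bigvee_i\mathcal MA_i$ implies $\Theta\vdash\mathcal M\bigvee_iA_i$, and hence $\bigvee_iA_i\in y$. ∎

We adapt the context operation $\ominus$ of [1]. For a set $X$ of formulas, put $X\ominus{\le}=X$. For a modality $\mathcal M$, the set $X\ominus\mathcal M$ consists of:

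- $A$ and $\Box A$, for each $\Box A\in X$;
- if $\mathcal M=\mathcal B_c$, both $A$ and $\mathcal B_aA$ for each $\mathcal B_aA\in X$ with $a\sqsubseteq c$, and each $\mathcal I_{a\leftarrow b}A\in X$ with $a\sqsubseteq c$;
- if $\mathcal M=\mathcal I_f$, both $A$ and $\mathcal B_{\mathrm{snd}(e)}A$ for each $\mathcal I_eA\in X$ with $e\sqsubseteq f$.

The axioms give, in the canonical model,
$$xR_{\mathcal M}y\quad\text{implies}\quad x\ominus\mathcal M\subseteq y.\tag{1}$$
Apply lists from left to right. The description of unfoldings then gives
$$X\ominus\mathcal M\subseteq X\ominus l\quad\text{for each nonempty unfolding $l$ of }\mathcal M.\tag{2}$$

A set is *closed* if it is closed under subformulas and contains $\mathcal B_{\mathrm{snd}(e)}A$ whenever it contains $\mathcal I_eA$. Finite sets have finite closures, and $\Phi\ominus\mathcal M\subseteq\Phi$ for closed $\Phi$.

**Lemma 2.** *Assign to each world $u$ of a model a prime theory $x_u$ and a closed set $\Phi_u$, and put $t_u=x_u\cap\Phi_u$. Suppose that the tokens true at $u$ are those in $t_u$, and that for every step $\mathcal M$:*

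1. *If $uR_{\mathcal M}u'$, then $t_u\ominus\mathcal M\subseteq t_{u'}$.*
2. *If $x_uR_{\mathcal M}y$ in the canonical model, there is $u'$ with $uR_{\mathcal M}u'$ and $\Phi_u\ominus\mathcal M\subseteq\Phi_{u'}$, such that $x_{u'}$ and $y$ agree on the closure of $\Phi_u\ominus\mathcal M$.*

*Then a formula of $\Phi_u$ holds at $u$ if and only if it belongs to $x_u$.*

*Proof.* Use induction on the formula. If an implication or modal formula belongs to $t_u$, condition 1 and the induction hypothesis make it true at $u$. If it belongs to $\Phi_u\setminus x_u$, a canonical successor witnesses its failure, and condition 2 supplies a corresponding witness in the model. The other cases are immediate. ∎

In a generated model, it suffices to check condition 1 on edges. This follows from (2) and $t_u\ominus\Box\subseteq t_u$.

## 3 Conversations

**Definition 1.** A *policy* consists of a set $E$ of *open* channels and a set $\sigma_e$ of sorts for each $e\in E$, called its *vocabulary*. We require $\sigma_e\subseteq\sigma_f$ when $e\sqsubseteq f$ are both open. A *permitted claim* is a formula $\mathcal I_eA$ with $e\in E$ and $A\in\mathbb F_{\sigma_e}$.

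The requirement reflects inheritance, by which a claim on $e$ is also a claim on $f$. It is vacuous for flat hierarchies.

**Definition 2.** A *conversation* from a finite set $\Gamma$ is a finite sequence $\Delta=\mathcal I_{e_1}A_1,\dots,\mathcal I_{e_n}A_n$ of permitted claims such that, for every $i$,
$$\Gamma,\mathcal I_{e_1}A_1,\dots,\mathcal I_{e_{i-1}}A_{i-1}\vdash\mathcal B_{\mathrm{snd}(e_i)}A_i.$$
It *achieves* $G$ if $\Gamma,\Delta\vdash G$. It *keeps* the secret $S$ if $\Gamma,\Delta\nvdash S$.

The *achievability problem* for a policy asks, given $\Gamma$ and $G$, whether some conversation achieves $G$. The *synthesis problem* also takes a finite set of secrets, all of which the conversation must keep.

**Example 1 (Selective disclosure).** An issuer $c$ believes that $b$ is a student. A shop $a$ gives discounts to certified students and pensioners:
$$\Gamma=\{\mathcal B_c\,\mathit{stud},\ \ \mathcal B_a(\mathcal I_{a\leftarrow b}\mathcal I_{b\leftarrow c}(\mathit{stud}\vee\mathit{pens})\Rightarrow\mathit{disc})\}.$$
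Take a flat hierarchy and let both channels carry these tokens. The conversation
$$\mathcal I_{b\leftarrow c}\,\mathit{stud},\qquad \mathcal I_{a\leftarrow b}\mathcal I_{b\leftarrow c}(\mathit{stud}\vee\mathit{pens})$$
achieves $\mathcal B_a\mathit{disc}$. It keeps the secret $\mathcal B_a\mathcal I_{a\leftarrow b}\mathcal I_{b\leftarrow c}\mathit{stud}$, which literal forwarding would reveal. A countermodel to the secret is generated by a path labelled $\mathcal B_a,\mathcal I_{a\leftarrow b},\mathcal I_{b\leftarrow c}$, with exactly $\mathit{pens}$ and $\mathit{disc}$ true everywhere.

Achievability also expresses safety. If $G$ describes a leak, its unachievability says that no conversation causes that leak. A sender who may claim anything on $e$ can be represented by adding $\mathcal I_e\bot$ to $\Gamma$.

### 3.1 Cycles and Bottlenecks

An agent $b$ *hears* the channel $a{\leftarrow}c$ if $a\sqsubseteq b$. For open channels, write $e\lhd f$ if the sender of $e$ hears $f$. In that case, claims made on $f$ can be reported on $e$.

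**Definition 3.** A *cycle* is a sequence $e_0\lhd e_1\lhd\dots\lhd e_{n-1}\lhd e_0$ with $n\ge1$, where repetitions are allowed. A *bottleneck* of the cycle is an $e_i$ with $\sigma_{e_i}\subseteq\sigma_{e_j}$ for all $j$. A policy *has bottlenecks* if every cycle has one.

This can be tested in polynomial time. Take a strongly connected component of $(E,\lhd)$. If it has no least vocabulary, a cycle covering it has no bottleneck. Otherwise, delete a channel with least vocabulary, since it is a bottleneck of every cycle through it, and repeat.

**Example 2.** Acyclic policies have bottlenecks, whatever their vocabularies. So do policies whose vocabularies are linearly ordered clearance levels, whatever their network. For two agents with one channel in each direction and a flat hierarchy, the condition says that one vocabulary includes the other. It also fails if $b$ converses with $a$ in one vocabulary and with $c$ in an incomparable one, since a cycle can use all four channels.

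### 3.2 Certificates

To rule out all conversations at once, we use a model in which nothing that a sender believes, and may say, excludes a possibility left open by the channel.

**Definition 4.** A *certificate against $G$* is a model with a set $Z$ of worlds such that:

1. Every world of $Z$ satisfies $\Gamma$, and some world of $Z$ does not satisfy $G$.
2. If $z\in Z$, $e\in E$ and $zR_{\mathcal I_e}y$, then $y$ is $\sigma_e$-bisimilar to a $\mathcal B_{\mathrm{snd}(e)}$-successor of some world of $Z$.

**Proposition 1.** *A goal is unachievable if and only if there is a certificate against it.*

*Proof.* Given a certificate, we show by induction that each claim of a conversation holds throughout $Z$. If the next claim is $\mathcal I_eA$, then $\mathcal B_{\mathrm{snd}(e)}A$ holds throughout $Z$ by soundness. Condition 2 gives $\mathcal I_eA$. Hence no conversation achieves $G$.

Conversely, let $\Gamma_\infty$ consist of $\Gamma$ and all claims occurring in any conversation. Conversations can be concatenated, so the achievable formulas are exactly the consequences of $\Gamma_\infty$. Let $Z$ be the set of prime theories containing $\Gamma_\infty$. Condition 1 holds because $G$ is unachievable. Put
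$$T_e=\{A\in\mathbb F_{\sigma_e}\mid\Gamma_\infty\vdash\mathcal B_{\mathrm{snd}(e)}A\}.$$
Then $\mathcal I_eA\in\Gamma_\infty$ for every $A\in T_e$, so every $\mathcal I_e$-successor of a world of $Z$ contains $T_e$. Parts 1 and 3 of Lemma 1 give:
$$\text{if }y\supseteq T_e,\text{ there are }z\in Z\text{ and }y'\text{ with }zR_{\mathcal B_{\mathrm{snd}(e)}}y'\text{ and }y'\equiv_{\sigma_e}y.\tag{3}$$
Part 2 of that lemma now gives condition 2. ∎

## 4 Networks with Bottlenecks

A certificate matches a world with one considered by a sender. Successors of that world must in turn be matched with worlds considered by the sender's sources, and all earlier matches must be maintained. The matches accumulate in trees of unbounded size. We show that bottlenecks leave only finitely many essentially different trees.

### 4.1 Relay Trees

**Definition 5.** A *relay tree* is a finite rooted tree with edges labelled by open channels, such that $e\lhd f$ whenever an $f$-edge directly follows an $e$-edge on a path away from the root. For a sort $s$, write $v\approx_s w$ if $s$ belongs to the vocabulary of every edge on the path between $v$ and $w$. A *map* of relay trees is a function on nodes that preserves every equivalence relation $\approx_s$.

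Maps need not preserve edges. Two relay trees with labelled nodes are *equivalent* if there are maps in both directions that preserve the root and the node labels. Put $g(n)=n2^n$.

**Lemma 3.** *If the policy has bottlenecks, the relay trees with node labels in a finite set $\Lambda$ fall into at most $g^{|E|}(|\Lambda|)$ equivalence classes, where the exponent denotes iteration.*

*Proof.* We prove the bound $g^{|F|}(|\Lambda|)$ for trees whose edge labels lie in $F\subseteq E$, by induction on $|F|$. If $F$ is empty, each tree has one node.

Otherwise, choose a strongly connected component $H$ of $(F,\lhd)$ such that $f\lhd h$ never holds for $f\in F\setminus H$ and $h\in H$. All edges between the root and an $H$-edge are then $H$-edges. Some $e\in H$ has the least vocabulary in $H$, because either $H$ is a singleton or a cycle visits exactly its channels.

Delete the $e$-edges from a tree. The resulting pieces are relay trees over $F\setminus\{e\}$, each rooted at its node nearest the old root. Within a piece, the relations $\approx_s$ are unchanged. Between pieces they behave as follows.

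- If $s\notin\sigma_e$, nodes in different pieces are unrelated.
- If $s\in\sigma_e$, then every $H$-edge carries $s$, so every endpoint of an $e$-edge is related to the old root. Hence nodes in different pieces are related exactly when each is related to the root of its own piece.

Suppose two trees have equivalent root pieces, and the same set of equivalence classes of pieces. Send each piece of either tree to an equivalent piece of the other, sending root piece to root piece. By the two observations, the combined function is a map. So the trees are equivalent. If there are at most $n$ classes of pieces, there are thus at most $n2^n$ classes of trees. ∎

### 4.2 Finite Certificates

**Proposition 2.** *Suppose the policy has bottlenecks and $G$ is unachievable from $\Gamma$. Let $\Phi$ be the closure of $\Gamma\cup\{G\}$. Then there is a certificate against $G$ with at most $g^{|E|}(2^{|\Phi|+3|E|+1})$ worlds.*

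*Proof.* Keep $Z$ and $T_e$ from the proof of Proposition 1.

**Obligations.** Take a new symbol $m_e$ for each $e\in E$. The *obligations for $e$* are $m_e$, $\mathcal B_{\mathrm{snd}(e)}m_e$ and $\mathcal I_em_e$. A prime theory *fulfils* such an obligation if it contains every formula obtained by replacing $m_e$ with a member of $T_e$. Every $z\in Z$ fulfils $O^*=\{\mathcal I_em_e\mid e\in E\}$.

The operation $\ominus$ acts on sets of obligations. By (1), if $x$ fulfils $O$ and $xR_{\mathcal M}y$, then $y$ fulfils $O\ominus\mathcal M$.

**Scenes.** A *scene* is a relay tree in which each node $v$ carries a prime theory $x_v$ and a set $O_v$ of obligations fulfilled by $x_v$, subject to two conditions.

- **(S1)** If $w$ is an $e$-child of $v$, then $x_v\equiv_{\sigma_e}x_w$, and $O_w$ has obligations only for channels $f$ with $e\lhd f$.
- **(S2)** If $m_e\in O_v$ and $b=\mathrm{snd}(e)$, then $v$ has an $e$-child $w$ with $O_w=O^*\ominus\mathcal B_b$ and $zR_{\mathcal B_b}x_w$ for some $z\in Z$.

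A tree satisfying everything except (S2) extends to a scene by adding leaves. Indeed, $m_e\in O_v$ implies $x_v\supseteq T_e$, so (3) supplies the theory of the required child. Condition (S1) at $v$ ensures that the result is a relay tree. The obligations of the child are the $\mathcal I_fm_f$ with $e\lhd f$. It fulfils them because $z$ fulfils $O^*$, and they require no further children.

**The model.** Give each node the label $\lambda_v=(x_v\cap\Phi)\cup O_v$. The worlds are the pairs $(U,v)$ of a scene and one of its nodes. The tokens true at $(U,v)$ are those in $x_v\cap\Phi$.

For each step $\mathcal M$, put $(U,v)R_{\mathcal M}(U',v')$ if there is a map $h:U\to U'$ with $h(v)=v'$ and
$$\lambda_w\ominus\mathcal M\subseteq\lambda_{h(w)}\quad\text{for every node $w$ of }U.$$
Identity maps show that $\le$ and $R_\Box$ are reflexive. The other conditions on a model follow by composing maps, using (2) and the monotonicity of $\ominus$.

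**Truth.** Apply Lemma 2, assigning $x_v$ and $\Phi$ to $(U,v)$. Its first condition holds by definition. For the second, suppose $x_vR_{\mathcal M}y$. Start with $y_v=y$ and work outwards from $v$ along the tree. Lemma 1(2) gives an $\mathcal M$-successor $y_w$ of each $x_w$, such that the new theories at the ends of each $e$-edge are again related by $\equiv_{\sigma_e}$.

Give each node $w$ the theory $y_w$ and the obligations $O_w\ominus\mathcal M$. This preserves (S1), so the result extends to a scene $U'$. The inclusion of nodes witnesses $(U,v)R_{\mathcal M}(U',v)$, as required. Thus a formula of $\Phi$ holds at $(U,v)$ exactly when it belongs to $x_v$.

**The certificate.** For a set $\sigma$ of sorts, relate $(U,v)$ to $(U,w)$ whenever $v\approx_s w$ for all $s\in\sigma$. This is a $\sigma$-bisimulation. Tokens agree by (S1). A map witnessing a step from one world also witnesses a step from the other, and it preserves the relations $\approx_s$.

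For $z\in Z$, let $\hat z$ be the world of the one-node scene carrying $z$ and $O^*$. These worlds satisfy $\Gamma$, and one of them does not satisfy $G$. If $\hat zR_{\mathcal I_e}(U,v)$, then $m_e\in O_v$. Take the child $w$ and the theory $z'\in Z$ given by (S2). Then $(U,v)$ is $\sigma_e$-bisimilar to $(U,w)$, and $\hat z'R_{\mathcal B_{\mathrm{snd}(e)}}(U,w)$ by (1). So the worlds $\hat z$ form a certificate.

**Finiteness.** Regard $(U,v)$ as a relay tree labelled by $\lambda$, with an extra bit marking $v$. There are at most $2^{|\Phi|+3|E|+1}$ labels. Equivalent trees give worlds that lie below each other in $\le$. Lemma 3 therefore bounds the number of classes of the relation ${\le}\cap{\ge}$.

The valuation and all relations are invariant under this equivalence, since ${\le};R_{\mathcal M};{\le}\subseteq R_{\mathcal M}$. The quotient map is hence a bisimulation for all sorts, and the quotient is the required finite certificate. ∎

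## 5 Networks without Bottlenecks

Without a bottleneck, a chain of matched worlds can store arbitrarily much information. We describe such chains by tables, which we also use for the complexity bound.

### 5.1 Tables

**Definition 6.** A *specification* consists of a finite set $P$ of tokens, a finite set $Q$ of *phases* with an initial phase $q_0$, and for each $q\in Q$:

- an open channel $e_q$ with nonempty vocabulary;
- a set $\mathrm{Start}_q\subseteq2^P\times Q$, with $e_q\lhd e_{q'}$ whenever $(\alpha,q')\in\mathrm{Start}_q$;
- a set $\mathrm{Next}_q\subseteq2^P\times2^P$.

A *table* consists of phases $q_0,q_1,\dots$ and sets $\nu(k,j)\subseteq P$, for rows $k\ge0$ and columns $j\ge k$, such that:

1. $(\nu(k,k),q_{k+1})\in\mathrm{Start}_{q_k}$;
2. $(\nu(k,j),\nu(k,j+1))\in\mathrm{Next}_{q_k}$;
3. for $j>k$, the sets $\nu(k,j)$ and $\nu(k+1,j)$ agree on tokens whose sorts are in the vocabulary of $e_{q_{k+1}}$.

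**Lemma 4.** *From a specification one can compute, in polynomial time, $\Gamma$ and $G$ such that $G$ is unachievable if and only if a table exists.*

*Proof.* For each $p\in P$, take a new token $p'$ of the same sort. For each phase $q$, take a new token $c_q$ whose sort is in $\sigma_{e_q}$, and write $b_q=\mathrm{snd}(e_q)$. Identify $\alpha\subseteq P$ with the conjunction of literals describing it. Identify $\mathrm{Next}_q$ with the disjunction of the descriptions of its pairs, using primed tokens for the second component.

For $p\in P$ and $e\in E$, let $\Gamma$ contain
$$\Box(p\vee\neg p),\quad\Box(p'\vee\neg p'),\quad\Box(p'\Rightarrow\mathcal I_ep),\quad\Box(\neg p'\Rightarrow\mathcal I_e\neg p).$$
For each phase $q$, let it also contain
$$\mathcal B_{b_q}\Big(c_q\Rightarrow\Box\mathrm{Next}_q\wedge\bigvee_{(\alpha,q')\in\mathrm{Start}_q}\big(\alpha\wedge\neg\mathcal I_{e_{q'}}\neg c_{q'}\big)\Big).\tag{4}$$
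Put $G=\mathcal B_{b_{q_0}}\neg c_{q_0}$. By Proposition 1, it suffices to compare tables with certificates.

Suppose a table exists. Generate a model from the disjoint paths
$$z_k\xrightarrow{\mathcal B_{b_{q_k}}}(k,k)\xrightarrow{\mathcal I_{e_{q_{k+1}}}}(k,k+1)\xrightarrow{\mathcal I_{e_{q_{k+2}}}}\cdots\qquad(k\ge0).$$
At $(k,j)$, interpret $P$ by $\nu(k,j)$ and the primed tokens by $\nu(k,j+1)$. The only other true token is $c_{q_j}$. Give $z_k$ the valuation of $(k,k)$.

The only possible belief successor of $z_k$ is $(k,k)$, and its only possible interaction successor is $(k,k+1)$. Conditions 1 and 2 on tables therefore give $z_k\models\Gamma$, while $z_0\not\models G$.

Let $f$ be open and $z_kR_{\mathcal I_f}(k,k+1)$. Then $f\sqsubseteq e_{q_{k+1}}$, so $(k+1,k+1)$ is a $\mathcal B_{\mathrm{snd}(f)}$-successor of $z_{k+1}$. Moreover $\sigma_f\subseteq\sigma_{e_{q_{k+1}}}$. By condition 3, relating $(k,j)$ to $(k+1,j)$ for all $j>k$ is a $\sigma_f$-bisimulation. Hence the worlds $z_k$ form a certificate.

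Conversely, suppose a certificate is given. Since $G$ fails at some $z_0\in Z$, this world has a $\mathcal B_{b_{q_0}}$-successor $w(0,0)$ satisfying $c_{q_0}$. We construct worlds $w(k,j)$ column by column. We maintain that $w(k,k)$ satisfies $c_{q_k}$ and is a $\mathcal B_{b_{q_k}}$-successor of some $z_k\in Z$, and that $w(k,j)$ and $w(k+1,j)$ are $\sigma_{e_{q_{k+1}}}$-bisimilar.

Suppose column $j$ has been constructed. Formula (4) supplies a pair $(\alpha,q_{j+1})\in\mathrm{Start}_{q_j}$ with $w(j,j)\models\alpha$. Writing $e=e_{q_{j+1}}$, it also supplies an $\mathcal I_e$-successor $w(j,j+1)$ of $w(j,j)$ satisfying $c_{q_{j+1}}$. Since $b_{q_j}$ hears $e$, we have $z_jR_{\mathcal I_e}w(j,j+1)$. The certificate now gives $z_{j+1}$ and $w(j+1,j+1)$. The bisimulations in column $j$ give matching $\mathcal I_e$-successors $w(k,j+1)$ of $w(k,j)$, for $k=j-1,\dots,0$ in turn.

Let $\nu(k,j)$ be the set of tokens from $P$ true at $w(k,j)$. The public assumptions at $z_k$ ensure that the primed tokens at $w(k,j)$ describe $\nu(k,j+1)$. Together with (4) and the bisimulations, this gives the three conditions on a table. ∎

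### 5.2 The Classification

We use Berger's theorem [18]: the problem of whether a finite set of Wang tiles fails to tile $\mathbb Z^2$ is $\Sigma^0_1$-complete.

**Theorem 1.** *For any agent hierarchy and policy, the following are equivalent.*

1. *Every cycle has a bottleneck.*
2. *For all finite $\Gamma$, every unachievable goal has a finite certificate.*
3. *The achievability problem is decidable.*

*If these conditions fail, achievability is $\Sigma^0_1$-complete.*

*Proof.* Proposition 2 shows that (1) implies (2). Conversations and their derivations can be enumerated, so achievability is in $\Sigma^0_1$. Finite certificates can also be enumerated and checked, since tokens outside $\Gamma$ and $G$ may be made false everywhere. Thus (2) implies (3).

It remains to prove hardness when a cycle $e_0\lhd\dots\lhd e_{n-1}\lhd e_0$ has no bottleneck. Read indices modulo $n$. For each $i$, choose a sort $s_i\in\sigma_{e_i}$ that is missing from some vocabulary on the cycle.

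Given a set of tiles, take disjoint sets $P_i$ of tokens of sort $s_i$, each with one token per tile. The phases are the residues modulo $n$, starting with $0$. Phase $i$ has channel $e_i$ and is always followed by phase $i+1$. Let $\mathrm{Next}_i$ require the following:

- The current entry names exactly one tile in $P_i$ and one in $P_{i+1}$, and the second fits on top of the first.
- The next entry names exactly one tile in $P_i$, and it fits to the right of the current $P_i$-tile.

Given a table, let $\tau(k,j)$ be the tile named in $P_k$ by $\nu(k,j)$. Rows $k$ and $k+1$ agree on $P_{k+1}$, so $\tau$ tiles the region $0\le k\le j$. This region contains arbitrarily large squares. By compactness, the plane can be tiled.

Conversely, let $\tau$ tile the plane. For each $i$, divide $\mathbb Z$ into intervals by cutting between $k-1$ and $k$ whenever $s_i\notin\sigma_{e_k}$. By the choice of $s_i$, each interval has at most $n$ elements, so it contains at most one $m\equiv i\pmod n$. If the interval of $k$ contains such an $m$, let $\nu(k,j)\cap P_i$ name $\tau(m,j)$. Otherwise let it be empty.

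Adjacent rows that share $s_i$ lie in the same interval, so condition 3 on tables holds. There is no cut between $m-1$ and $m$ when $m\equiv i$. Hence row $k$ names $\tau(k,j)$ in $P_k$ and $\tau(k+1,j)$ in $P_{k+1}$, and we have a table.

By Lemma 4, the resulting goal is achievable exactly when the plane cannot be tiled. ∎

## 6 The Cost of Deciding

The class Tower consists of the problems decidable in time bounded by a tower of exponentials whose height is elementary in the input size. Completeness refers to elementary reductions [19].

**Theorem 2.** *For each fixed policy with bottlenecks, achievability is decidable in elementary time. If the agents, the sorts and a policy with bottlenecks are part of the input, it is Tower-complete. Hardness holds for flat hierarchies and linearly ordered vocabularies.*

*Proof.* Both upper bounds follow by searching for a certificate within the bound of Proposition 2.

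For hardness, put $N_0=2$ and $N_{i+1}=N_i2^{N_i}$. From an instance of any problem in Tower, we can compute in elementary time a number $d\ge2$ and a deterministic Turing machine that decides the instance from an empty tape within $N_{d-1}$ cells. Let halting configurations be their own successors. We give a specification that has a table exactly when the machine does not accept. Lemma 4 then completes the proof.

**Blocks.** Take agents $1,\dots,d$ and sorts $0,\dots,d$. Open all channels, with $\sigma_{a\leftarrow b}=\{b,\dots,d\}$. Sort $0$ is never shared, so a row can use its tokens as finite memory. Through the next phase, a row can also pass finite information to the following row.

An *$i$-block* is a maximal interval of rows connected by channels carrying sort $i$. Its rows agree on tokens of that sort. The $0$-blocks are single rows, and there is only one $d$-block. A row ends its blocks of all levels up to $i<d$, and no others, by choosing $i+1$ as the next sender. The next recipient is always the current sender, and the first channel is arbitrary.

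We use tokens $\mathit{tick}_i$ and $\mathit{mark}_i$, and tuples of tokens $\mathit{in}_i$ and $\mathit{out}_i$, all of sort $i$. Every row *closes* level $0$. For $i<d$, row $k$ closes level $i+1$ if:

- it closes level $i$;
- its $i$-block is not the first in its $(i+1)$-block;
- $\mathit{mark}_{i+1}\in\nu(k,k)$.

For level $d$, we also require that no earlier row has closed it. A row ends exactly its blocks at the levels below $d$ that it closes. The phases record which current blocks are first, and whether level $d$ has been closed.

**Tasks.** For each level $i$ that it closes, row $k$ enforces the following on columns $j\ge k$. A *segment* runs from one occurrence of $\mathit{mark}_i$ up to, but excluding, the next.

1. If $i<d$ and its $i$-block is first in its $(i+1)$-block, then $\mathit{mark}_{i+1}$ equals $\mathit{tick}_i$.
2. If $i<d$ and $j<j'$ are consecutive columns with $\mathit{tick}_i$, then $\mathit{in}_{i+1}(j')=\mathit{out}_{i+1}(j)$.
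3. If $i=0$, then $\mathit{tick}_0$ holds exactly at $k,k+2,k+4,\dots$.
4. If $0<i<d$, then $\mathit{in}_i$ spells zero on the first segment. On each segment, $\mathit{out}_i$ spells $\mathit{in}_i+1$ in binary, least significant bit first, with overflow discarded. The token $\mathit{tick}_i$ holds exactly at $k$ and at the start of each segment following an overflow.
5. If $i=d$, then $\mathit{in}_d$ spells the initial configuration on the first segment. On each segment, $\mathit{out}_d$ spells the successor configuration of $\mathit{in}_d$. No accepting state occurs.

Each task can be checked from left to right with finite memory. The resulting specification has elementary size.

**Correctness.** Put $L_0=1$ and $L_{i+1}=(N_i+1)L_i$. Each $L_i$ is odd and each $N_i$ is a power of two. We claim that in any table, for $i<d$, every $i$-block has $L_i$ rows. Moreover, if $k$ is its last row, then from column $k$ onwards $\mathit{tick}_i$ holds exactly at the columns $k+mN_i$ with $m\ge0$.

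For $i=0$ this is task 3. Assume it for $i$, and consider an $(i+1)$-block. Its $i$-blocks end at rows $k_0,k_0+L_i,k_0+2L_i,\dots$. By task 1, its marks from column $k_0$ onwards lie at $k_0,k_0+N_i,k_0+2N_i,\dots$. Since $L_i$ and $N_i$ are coprime, level $i+1$ is closed at row $k=k_0+N_iL_i$.

By that row, the ends of the $i$-blocks have covered every residue modulo $N_i$. Task 2 therefore gives
$$\mathit{in}_{i+1}(j+N_i)=\mathit{out}_{i+1}(j)\qquad\text{for all }j\ge k.\tag{5}$$
If $i+1<d$, task 4 now runs a counter with $N_i$ bits, which proves the claim for $i+1$. If $i+1=d$, task 5 runs the machine on $N_{d-1}$ cells. So a table can exist only if the machine does not accept.

Conversely, suppose it does not accept. Lay out the blocks, marks, ticks, counters and computation as just described. In each $(i+1)$-block, choose $\mathit{in}_{i+1}$ arbitrarily before the closing column $k$, and define $\mathit{out}_{i+1}$ there by the equation in (5). All tasks are then satisfied, so a table exists. ∎

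## 7 Keeping Secrets

With secrets, saying more can do harm, so we can no longer combine all conversations into one. We instead work backwards from the goal and record what each channel must establish.

Throughout this section the hierarchy is flat. Fix $\Gamma$ and $G$, and let $\Phi$ be the closure of $\Gamma\cup\{G\}$. For each ordinary token $p$ and each $n\ge1$, add a token $p_n$, called a *variable*. Variables have a new sort, which occurs in no vocabulary and in no input formula.

### 7.1 Demands

A *clause* over a finite closed set $\Psi$ is a formula $\bigwedge t\Rightarrow\bigvee(\Psi\setminus t)$ with $t\subseteq\Psi$. Its *antecedents* are the members of $t$ and its *consequents* are the other members of $\Psi$. Let $\Psi^\downarrow$ be the closure of $\bigcup_f(\Psi\ominus\mathcal I_f)$, where $f$ ranges over all channels.

For a finite set $\Delta$ of permitted claims and an open channel $e$, put $\Delta_e=A\wedge\mathcal B_{\mathrm{snd}(e)}A$, where $A$ is the conjunction of the formulas claimed on $e$. Then $\Delta_e\in\mathbb F_{\sigma_e}$ and $\Delta\vdash\mathcal I_e\Delta_e$.

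The next two lemmas are proved in the appendix. The first says that claims matter only through certain clauses they imply.

**Lemma 5.** *Let $\Delta$ be a finite set of permitted claims.*

1. *If $\Gamma,\Delta\vdash G$, then $G$ follows from $\Gamma$ and the formulas $\mathcal I_fC$ such that $f$ is open, $C$ is a clause over $\Phi^\downarrow$, and $\Delta_f\vdash C$.*
2. *If $\Gamma,\Delta\vdash\mathcal B_bD$ for a clause $D$ over $\Psi$, then $\mathcal B_bD$ follows from the assumptions in part 1 together with the formulas $\mathcal I_fC$ such that $f$ is open and heard by $b$, $C$ is a clause over $(\Phi\cup\Psi)^\downarrow$, and $\Delta_f\vdash C$.*

**Lemma 6.** *Suppose $\Theta$ contains no variables, and every token of $D$ is a variable or lies in $\mathbb F_\sigma$, where $\sigma$ is a set of ordinary sorts. If $\Theta\vdash\mathcal B_bD$, there is $A\in\mathbb F_\sigma$ with $\Theta\vdash\mathcal B_bA$ and $A\vdash D$.*

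Let $h_{f,n}$ replace each ordinary token $p$ whose sort is outside $\sigma_f$ by $p_n$.

**Definition 7.** *Demands* are generated as follows.

- The *initial* demands, of generation $1$, are the pairs $(f,h_{f,1}C)$ with $f$ open and $C$ a clause over $\Phi^\downarrow$.
- Let $(e,D)$ have generation $n$, with $D$ a clause over $\Psi$. Its *successors*, of generation $n+1$, are the pairs $(f,h_{f,n+1}C)$ with $e\lhd f$ and $C$ a clause over $(\Phi\cup\Psi)^\downarrow$.

In both cases, $\mathcal I_fC$ is the *premise* of the new demand. A set $\Delta$ *meets* $(e,D)$ if $\Delta_e\vdash D$.

The formula $\Delta_f$ contains neither the renamed tokens nor their replacements. So $\Delta$ meets a demand with premise $\mathcal I_fC$ exactly when $\Delta_f\vdash C$.

Call two demands *equivalent* if they have the same channel and, in each direction, some substitution of tokens for variables sends antecedents to antecedents and consequents to consequents. Equivalence is decidable. Equivalent demands are met by the same sets of claims, since claims contain no variables.

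**Lemma 7.** *There are finitely many demands up to equivalence if the policy has bottlenecks, or if $\Box$ does not occur in $\Gamma$ or $G$.*

*Proof.* Consider a demand generated along $e_1\lhd\dots\lhd e_n$. By induction, its clause is over
$$\bigcup_{0\le i<n}\theta_i\big(\Phi^{\downarrow(n-i)}\big),\qquad\theta_i=h_{e_n,n}\circ\dots\circ h_{e_{i+1},i+1},$$
where $\Phi^{\downarrow m}\subseteq\Phi$ is the result of applying $\downarrow$ exactly $m$ times.

If $\Box$ does not occur, each application lowers the nesting depth of interaction modalities, until the set is empty. The clauses then have bounded size, so there are finitely many up to renaming variables.

For the other case, form the relay tree that is a path with nodes $0,\dots,n$ and edges $e_1,\dots,e_n$. For a token $p$ of sort $s$, we have $\theta_i(p)=\theta_j(p)$ exactly when $i\approx_s j$, and $\theta_i(p)=p$ exactly when $i\approx_s n$. Label each $i<n$ by the two subsets of $\Phi^{\downarrow(n-i)}$ that $\theta_i$ sends to antecedents and to consequents. Give $n$ a special label.

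A label-preserving map $h$ between two such paths induces the substitution $\theta_i(p)\mapsto\theta'_{h(i)}(p)$. It is well defined, fixes ordinary tokens, and preserves antecedents and consequents. Equivalent paths with the same last channel thus give equivalent demands. Now apply Lemma 3. ∎

### 7.2 Plans

Assume one of the hypotheses of Lemma 7. Generate demands, discarding those equivalent to one already kept. This terminates with a finite set $\mathcal D$ that contains an equivalent of every initial demand and of every successor of its members.

A set $\mathcal Q\subseteq\mathcal D$ *supports $G$* if $G$ follows from $\Gamma$ and the premises of those initial demands that have an equivalent in $\mathcal Q$. It *supports* $(e,D)\in\mathcal D$ if $\mathcal B_{\mathrm{snd}(e)}D$ follows from these assumptions and the premises of those successors of $(e,D)$ that have an equivalent in $\mathcal Q$.

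Support is monotone in $\mathcal Q$. It is decidable because derivability is decidable, by [1] or by Theorem 1 with no open channels. If $\mathcal Q$ consists of the members of $\mathcal D$ met by $\Delta$, then
$$\mathcal Q\text{ supports }G\iff\Gamma,\Delta\vdash G,\qquad \mathcal Q\text{ supports }(e,D)\iff\Gamma,\Delta\vdash\mathcal B_{\mathrm{snd}(e)}D.\tag{6}$$
From left to right, $\Delta$ implies all the premises used. From right to left, this is Lemma 5.

**Definition 8.** A *plan* is a sequence of distinct members of $\mathcal D$, each supported by the set of earlier ones, whose members together support $G$. It is *compatible* with a secret $S$ if some finite set $\Delta^S$ of permitted claims meets all its demands and satisfies $\Gamma,\Delta^S\nvdash S$.

The claims in $\Delta^S$ need not be believed by their senders, and may differ from one secret to another. The following lemma is proved in the appendix.

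**Lemma 8.** *Compatibility of a plan with a secret is decidable.*

**Lemma 9.** *Some conversation achieves $G$ and keeps all the given secrets if and only if some plan is compatible with each of them.*

*Proof.* Given such a conversation $\Delta$, list the members of $\mathcal D$ that it meets, in the order in which its prefixes first meet them. A demand met by the empty prefix has a provable clause, so it is supported by the empty set.

Suppose $(e,D)$ is first met after claim $i$. Given the first $i-1$ claims, the sender $b$ of $e$ believes everything claimed on $e$ up to and including claim $i$. By self awareness, $\mathcal B_bD$ follows from $\Gamma$ and the first $i-1$ claims. By (6), the demand is supported by earlier ones, and the whole list supports $G$. So the list is a plan, and $\Delta$ witnesses its compatibility with every secret.

Conversely, take a plan and witnesses $\Delta^S$. We build a conversation with one claim per demand. Suppose $\Delta$ meets the demands so far, and let $(e,D)$ be the next, with sender $b$. By (6), $\Gamma,\Delta\vdash\mathcal B_bD$. Lemma 6 gives $A\in\mathbb F_{\sigma_e}$ with $\Gamma,\Delta\vdash\mathcal B_bA$ and $A\vdash D$. Append the claim
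$$\mathcal I_e\Big(A\vee\bigvee_S\Delta^S_e\Big).$$
It is permitted, and its sender believes it. It meets the demand because each disjunct implies $D$. It also follows from each $\Delta^S$.

The final conversation achieves $G$ by (6). For each secret $S$, all its claims follow from $\Delta^S$, so it keeps $S$. ∎

**Theorem 3.** *For a flat hierarchy, the synthesis problem for a policy is decidable if and only if every cycle has a bottleneck. For a flat hierarchy and inputs in which $\Gamma$ and $G$ do not contain $\Box$, it is decidable for every policy. In these decidable cases, a suitable conversation can be computed whenever one exists.*

*Proof.* Compute $\mathcal D$, list the finitely many plans, and apply Lemmas 8 and 9. If the answer is positive, enumerate conversations until a suitable one is found. Without bottlenecks, the general problem is undecidable by Theorem 1, even with no secrets. ∎

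## 8 Conclusions

The bottleneck condition can be checked from the policy alone. When it holds, an algorithm can analyse any assumptions and goal, returning either a conversation that achieves the goal or a finite model showing that none does. When it fails, no algorithm covers all assumptions and goals.

### 8.1 Regarding Secrecy

We treat a secret as kept when it is not derivable. This accounts for all logical consequences of the claims made. It does not account for inferences from an agent's silence, or from knowledge of how the conversation was chosen. The conversation is planned with access to all of $\Gamma$, as it would be by a protocol designer.

### 8.2 Further Extensions

Theorems 1 and 2 allow any agent hierarchy. Theorem 3 uses flatness in Lemma 5, where each interaction step must belong to a single channel. We do not know whether its positive statements extend to hierarchies. We have also not treated vocabularies that restrict which agents may be mentioned, or the additional key ownership axioms discussed in [1].

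## Appendix A: Additional Proofs

**Proof of Lemma 5.** We prove part 2. Suppose its conclusion fails. Take a prime theory $x$ that contains the listed assumptions and omits $\mathcal B_bD$. It has a $\mathcal B_b$-successor $y_0$ such that $y_0\cap\Psi$ is the set of antecedents of $D$.

Build a tree whose nodes $u$ carry pairs $(x_u,\Phi_u)$. The root carries $(x,\Phi)$ and has a special $\mathcal B_b$-child carrying $(y_0,\Phi\cup\Psi)$. In addition, for each canonical step $x_uR_{\mathcal M}y$, the node $u$ has an $\mathcal M$-child. This child carries $(y,\Phi_u)$, except in the following case.

Suppose $\mathcal M=\mathcal I_f$, where $f=a{\leftarrow}c$ is open, and the path from the root to $u$ uses only $\le$ and $\mathcal B_a$. Then $xR_{\mathcal I_f}y$. Moreover, either $\Phi_u=\Phi$, or $a=b$ and $\Phi_u=\Phi\cup\Psi$. Let $C$ be the clause over $\Phi_u^\downarrow$ with antecedents $y\cap\Phi_u^\downarrow$. It fails at $y$, so $\mathcal I_fC\notin x$, and therefore $\Delta_f\nvdash C$. Choose a prime theory $y'$ that contains $\Delta_f$ and agrees with $y$ on $\Phi_u^\downarrow$. Let the child carry $y'$ and the set of all formulas.

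Generate a model from the tree, making the tokens in $x_u\cap\Phi_u$ true at $u$. Both conditions of Lemma 2 hold. So the root satisfies $\Gamma$, and its special child refutes $D$.

By flatness, each $\mathcal I_f$-successor of the root is reached through an exceptional $\mathcal I_f$-edge, followed by steps $\le$ and $\mathcal B_c$. Those later steps are canonical, and $\Delta_f\vdash\mathcal B_c\Delta_f$. The successor therefore satisfies $\Delta_f$. Hence the root satisfies $\Delta$, contradicting $\Gamma,\Delta\vdash\mathcal B_bD$.

For part 1, choose $x$ omitting $G$ and leave out the special child. ∎

**Proof of Lemma 6.** Put $T=\{A\mid\Theta\vdash\mathcal B_bA\}$. If no suitable $A$ exists, some prime theory $y$ contains $T\cap\mathbb F_\sigma$ and omits $D$. Lemma 1 gives $y'\equiv_\sigma y$ and $z\supseteq\Theta$ with $zR_{\mathcal B_b}y'$.

Form a model whose worlds are the prime theories $u$ and the pairs $(u,v)$ with $u\equiv_\sigma v$. There is an $\mathcal M$-step from $u$ to $u'$, or from $u$ to $(u',v')$, when $uR_{\mathcal M}u'$. Steps between pairs are taken componentwise, and no steps lead from pairs to single theories. Read ordinary tokens from $u$. Read variables from $v$ at pairs, and make them false elsewhere. The conditions on a model are inherited from the canonical model.

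By Lemma 1(2), the first projection is a bisimulation for the ordinary sorts. On pairs, the second projection is a bisimulation for $\sigma$ together with the sort of variables. So $z$ satisfies $\Theta$, while its $\mathcal B_b$-successor $(y',y)$ refutes $D$. This contradicts soundness. ∎

**Proof of Lemma 8.** We use the fact that satisfiability in the classical modal $\mu$-calculus is decidable, and that each satisfiable formula has a finite model [20].

Fix a demand $(e,D)$, where $D$ is a clause over $\Psi$ with antecedents $t_0$. For $t\subseteq\Psi$, define a set of prime theories by
$$X_t=\{u\mid\text{there is }y\equiv_{\sigma_e}u\text{ with }y\cap\Psi=t\}.$$
A prime theory $x$ contains a permitted claim $\mathcal I_eA$ with $A\vdash D$ exactly when it has no $\mathcal I_e$-successor in $X_{t_0}$. The forward implication is immediate. For the converse, put $T=\{A\mid\mathcal I_eA\in x\}$. If $T\cap\mathbb F_{\sigma_e}\nvdash D$, some prime theory $y\supseteq T\cap\mathbb F_{\sigma_e}$ has $y\cap\Psi=t_0$. Lemma 1(1) then gives a successor of $x$ in $X_{t_0}$.

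Thus a plan is compatible with $S$ exactly when some prime theory contains $\Gamma$, omits $S$, and has no such successor for any demand of the plan.

We next describe the sets $X_t$ by a greatest fixed point. Let $t,t'$ range over the sets $y\cap\Psi$ with $y$ prime. These are computable, since they correspond to the unprovable clauses, and all other $X_t$ are empty. Consider families $(Y_t)$ of sets of prime theories such that every $u\in Y_t$ satisfies:

1. $u$ and $t$ agree on the tokens in $\Psi\cap\mathbb F_{\sigma_e}$.
2. For every step $\mathcal M$, each $\mathcal M$-successor of $u$ lies in some $Y_{t'}$ with $t\ominus\mathcal M\subseteq t'$.
3. For each $\mathcal MA\in\Psi\setminus t$, some $\mathcal M$-successor of $u$ lies in a $Y_{t'}$ with $t\ominus\mathcal M\subseteq t'$ and $A\notin t'$.
4. For each $(A\Rightarrow B)\in\Psi\setminus t$, some $\le$-successor of $u$ lies in a $Y_{t'}$ with $t\cup\{A\}\subseteq t'$ and $B\notin t'$.

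The family $(X_t)$ has these properties by (1) and Lemma 1(2).

Conversely, given such a family, take the pairs $(u,t)$ with $u\in Y_t$ as worlds. Put an $\mathcal M$-step from $(u,t)$ to $(u',t')$ when $uR_{\mathcal M}u'$ and $t\ominus\mathcal M\subseteq t'$. Read ordinary tokens from $u$ and variables from $t$. This is a model by (2). Condition 2 makes the first projection a $\sigma_e$-bisimulation. By induction, using conditions 1, 3 and 4, a formula of $\Psi$ holds at $(u,t)$ exactly when it lies in $t$. The theory of $(u,t)$ therefore witnesses $u\in X_t$.

So $(X_t)$ is the greatest family satisfying conditions 1–4, and each $X_t$ is defined by a computable $\mu$-calculus formula with one relation for each step. Intuitionistic truth is definable too, by placing $[\le]$ before implications. Compatibility is now the satisfiability of a computable formula $\varphi$ in the canonical model.

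Replace each relation in $\varphi$ by the regular path expression that defines it in a generated model. Replace each token $p$ by $[\le^*]p$. The result is again expressible in the $\mu$-calculus. It holds in a graph exactly when $\varphi$ holds in the generated model with this upward closed valuation. Every model generates itself. We can therefore decide whether $\varphi$ holds in some model, and if it does, it holds in a finite one.

It remains to transfer $\varphi$ from a finite model to the canonical one. Since the $\mu$-calculus is invariant under bisimulation, it suffices to show that sending each world $u$ to its theory $\mathrm{Th}(u)$ is a bisimulation. Only the back property needs proof.

Suppose $\mathrm{Th}(u)R_{\mathcal M}y$, but $y$ is not the theory of any $\mathcal M$-successor $v$ of $u$. For each such $v$, choose either $A_v\in y$ false at $v$, with $B_v=\bot$, or $B_v\notin y$ true at $v$, with $A_v=\top$. The successors form a finite upward closed set, so $\bigwedge_vA_v\Rightarrow\bigvee_vB_v$ holds at all of them. This formula therefore belongs to $y$. But $y$ is prime, contains every $A_v$ and contains no $B_v$, a contradiction. ∎
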